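# From Empirical Observations to Lattice Models: Oracle Inequalities and Minimax Rates in Nested Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general nonparametric rates for estimating a process in nested distance have exponents that tend to zero as the number $T$ of stages grows. We bound the error instead by the size of any scenario lattice that approximates the process. From $n$ independent paths with values in $[0,1]^m$ we construct an estimator without tuning parameters. If the conditional future of the process is a Lipschitz function of its history, the expected error is at most a multiple of the error of any lattice with $A$ arcs, plus a term of order $\sqrt{A\log(nA)/n}$. The constants are polynomial in $m$, $T$, and the Lipschitz constant. With one additional roughness term the bound holds for every process. If the futures are Lipschitz and form sets of covering dimension $k>0$, the estimator has rate $(\log n/n)^{1/(k+m+2)}$. This rate is minimax optimal, including the logarithm, for $T\ge\lceil k/m\rceil+3$. The estimator is an exhaustive search. If, in addition, $k$ is known and the next-step distribution determines the future in a Lipschitz way, a polynomial-time clustering algorithm also attains an exponent free of $T$.

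**Key words.** scenario lattices, stochastic optimization, nested distance, model selection, minimax rates

**AMS subject classifications.** 90C15, 62G05, 62C20, 60B05

## 1. Introduction

A multistage stochastic program is solved on a finite model of its data process, and this model often has to be built from observed paths. Its quality is measured by the nested distance $\mathsf{dl}$. This distance bounds the error in the optimal value of all programs that are convex in the decisions and Lipschitz in the data [16].

Pflug and Pichler [17] showed that the empirical measure is in general inconsistent in nested distance, and that kernel smoothing restores consistency under density and Lipschitz conditions. Backhoff, Bartl, Beiglböck, and Wiesel [3] gave an estimator that is consistent for every process in $[0,1]^m$. For Lipschitz transition kernels its rate is $n^{-1/(T+1)}$ if $m=1$ and $n^{-1/(mT)}$ otherwise, up to a logarithm for $m=2$. Later work treats unbounded processes [1, 11], smooth densities [2], and smoothed versions of the distance [14].

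Such exponents give little information at realistic horizons. They can be freed of $T$ when the process is known to be Markovian [3, Theorem 6.1], and [3, Remark 1.10] raises the question of exploiting structure more generally. The two non-Markovian models mentioned in [17], GARCH processes and running maxima, show what is needed. Their past acts through a small state, but someone who only sees the paths does not know this state.

The structure that matters for computation is the existence of a small *lattice*, a scenario tree whose branches may recombine. We prove that this structure can also be exploited statistically, without being known. Our main result (Theorem 3) is a single lattice-valued estimator $\hat{\mathbb L}$ with the following property. If the conditional future of the process $\mathbb P$ is a $\Lambda$-Lipschitz function of the history, then

$$
\mathbb E\,\mathsf{dl}(\mathbb P,\hat{\mathbb L})\le\inf_{\mathbb L}\left\{25\,T\Lambda\,\mathsf{dl}(\mathbb P,\mathbb L)+C\sqrt{\frac{mT^3|\mathbb L|\log(2n\Lambda|\mathbb L|)}{n}}\right\}.
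$$

The infimum runs over all lattices, $|\mathbb L|$ is the number of arcs, and $C$ is an absolute constant. The number of paths needed is thus nearly linear in the size of a sufficiently accurate model, even if that model is designed with full knowledge of the process. With a roughness term the inequality extends to all processes in $[0,1]^m$.

From it we obtain the exact minimax rate for processes whose futures are Lipschitz and have covering dimension $k$, for $T\ge\lceil k/m\rceil+3$ (Theorem 4). For a scalar process with twelve stages, driven by an unknown scalar Lipschitz recursion, the exponent improves from $1/13$ to $1/4$.

The main tool is a pathwise inequality (Lemma 4). Along *any* single path, two competing models receive scores whose sum is at least their nested distance, while a correct model has expected score zero. Models can therefore be compared on paths that never branch.

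**Related work.** Our selection step follows the minimum distance method of Yatracos [24] and Devroye and Lugosi [7], with weights as in Barron, Birgé, and Massart [5]. Baraud [4] develops such methods for losses including the Wasserstein distance. For the nested distance the direct analogue is false (Proposition 1). Our scores are related to the martingale duality of [16]. Pairwise comparisons of Bellman residuals are also used in policy evaluation [21].

Identifying histories that have the same conditional future is the idea behind predictive states [20]. The closest work in this direction is by Wieck-Sosa and Shalizi [23], who obtain faster rates for the one-step-ahead conditional distribution when these states are low-dimensional. Here the loss is the nested distance and the output is a finite model, and the oracle inequality presupposes no state. Tree sizes for a known process are studied in [18].

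**Outline of the paper.** Section 2 introduces lattices and forecasts and gives a negative result. Section 3 shows how to select among forecasts. Section 4 proves the oracle inequality, and section 5 derives the minimax rate. Section 6 presents the polynomial-time algorithm.

## 2. Nested distributions, lattices, and forecasts

**Convention.** The set $\Xi=[0,1]^m$ carries the maximum norm, and histories $u\in\Xi^t$ carry the norm $\|u\|=\sum_{s\le t}\|u_s\|$. The process $\xi=(\xi_1,\dots,\xi_T)$ has law $P$ and its natural filtration. We write $S_t$ for the support of $\xi_{1:t}=(\xi_1,\dots,\xi_t)$, and $P(\cdot|u)$ for the distribution of $\xi_{t+1}$ given $\xi_{1:t}=u$. The data are independent paths $\xi^1,\dots,\xi^n$ with law $P$. All transportation distances have order one, and $\mathsf d$ is the Wasserstein distance for measures on $\Xi$.

### 2.1. The nested distance

We use the nested distributions of Pflug [15]. Let $\mathcal N_T$ be a single point. For $t<T$, let $\mathcal N_t$ be the set of probability measures on $\Xi\times\mathcal N_{t+1}$. It is metrized by the Wasserstein distance $\mathsf{dl}$ for the ground metric $\|x-x'\|+\mathsf{dl}(z,z')$. Both $\mathcal N_t$ and $\Xi\times\mathcal N_{t+1}$ are compact and have diameter at most $T-t$. The distance is convex with respect to mixtures.

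The *future* $\mathbb P_t(u)\in\mathcal N_t$ of a history $u\in\Xi^t$ is defined backwards by

$$
\mathbb P_t(u):=\text{the image of }P(\cdot|u)\text{ under }x\mapsto\big(x,\mathbb P_{t+1}(u,x)\big).\tag{1}
$$

We put $\mathbb P:=\mathbb P_0$. On $\mathcal N_0$ the metric $\mathsf{dl}$ is the nested, or adapted Wasserstein, distance (cf. [16, 6]). An *estimator* is a measurable function of the data with values in $\mathcal N_0$.

**Definition 1** (lattice). A *lattice* $\mathbb L$ has finite node sets $V_0=\{\text{root}\},V_1,\dots,V_T$ and finitely many arcs, each leading from some $V_t$ to $V_{t+1}$. Parallel arcs are allowed, and every node except the root is the head of an arc. Each arc $a$ carries a value $x_a\in\Xi$ and a probability $p_a\ge0$. The probabilities leaving a node outside $V_T$ sum to one. The future of such a node is

$$
\mathbb L(v):=\sum_{a\text{ leaves }v}p_a\,\delta_{(x_a,\,\mathbb L(\operatorname{head}a))}.
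$$

We identify $\mathbb L$ with $\mathbb L(\text{root})\in\mathcal N_0$ and write $|\mathbb L|$ for the number of arcs.

Scenario trees and Markov lattices are special cases. Nodes may also store information about the past other than the current value.

### 2.2. Forecasts and roughness

**Definition 2.** A *forecast* is a sequence $q$ of Borel maps $q_t:\Xi^t\to\mathcal N_t$, $t=0,\dots,T$. It is $\lambda$-*Lipschitz* if every $q_t$ is. Its error under $P$, and the *roughness* of $P$, are

$$
e(q,P):=\max_t\mathbb E\,\mathsf{dl}\big(q_t(\xi_{1:t}),\mathbb P_t(\xi_{1:t})\big),\qquad
\eta_P(\lambda):=\inf_{q\ \lambda\text{-Lipschitz}}e(q,P).
$$

The law $P$ is $\Lambda$-*regular* if its futures agree almost surely with a $\Lambda$-Lipschitz forecast. In that case we always use these Lipschitz versions.

The constants $\lambda$ and $\Lambda$ are positive integers throughout. A $\Lambda$-regular law has $\eta_P(\Lambda)=0$. The roughness plays a role similar to Eder's modulus of continuity [8].

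**Lemma 1.**

(i) *Lattices are dense in $\mathcal N_0$, and $\eta_P(\lambda)\to0$ as $\lambda\to\infty$ for every $P$.*

(ii) *If $\mathsf d(P(\cdot|u),P(\cdot|u'))\le\gamma_t\|u-u'\|$ on $\Xi^t$ for $1\le t<T$, then $P$ is $\Lambda$-regular for every $\Lambda\ge\prod_t(1+\gamma_t)$.*

(iii) *If $P$ is regular, $t<T$, and $u\in S_t$, then $\mathbb P_t(u)$ is concentrated on the pairs $(x,\mathbb P_{t+1}(u,x))$ with $(u,x)\in S_{t+1}$.*

The proof is in Appendix A. The hypothesis of (ii) is the conditional Lipschitz assumption of [17] and [3]. The product may be exponential in $T$, but stable processes admit much smaller constants (Example 1). For regular laws we take $P(\cdot|u)$ to be the first marginal of $\mathbb P_t(u)$. By (iii), identity (1) then holds at every point of $S_t$.

A Lipschitz forecast that is good for one process is good for all nearby processes, however rough they are.

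**Lemma 2.** *For all laws $P$ and $R$ and every $\lambda$-Lipschitz forecast $q$,*

$$
e(q,P)\le e(q,R)+\lambda\,\mathsf{dl}(\mathbb P,\mathbb R).
$$

*Proof.* We construct $\xi\sim P$ and $\xi'\sim R$ stage by stage. Given the histories up to $t$, draw from an optimal coupling of $\mathbb P_t(\xi_{1:t})$ and $\mathbb R_t(\xi'_{1:t})$, chosen measurably [22, Corollary 5.22]. Let $\xi_{t+1}$ and $\xi'_{t+1}$ be the two $\Xi$-components. By (1), the other two components are the futures at stage $t+1$. Hence

$$
\|\xi_{1:t}-\xi'_{1:t}\|+\mathsf{dl}\big(\mathbb P_t(\xi_{1:t}),\mathbb R_t(\xi'_{1:t})\big)
$$

is a martingale with mean $\mathsf{dl}(\mathbb P,\mathbb R)$. The triangle inequality gives

$$
\mathsf{dl}\big(q_t(\xi_{1:t}),\mathbb P_t(\xi_{1:t})\big)\le\lambda\|\xi_{1:t}-\xi'_{1:t}\|+\mathsf{dl}\big(q_t(\xi'_{1:t}),\mathbb R_t(\xi'_{1:t})\big)+\mathsf{dl}\big(\mathbb R_t(\xi'_{1:t}),\mathbb P_t(\xi_{1:t})\big).
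$$

Take expectations and use $\lambda\ge1$. ∎

### 2.3. A small lattice alone is not enough

Some measure of roughness has to enter every oracle inequality in nested distance.

**Proposition 1.** *Let $m=1$ and $T=2$. For every $n$, every $\varepsilon>0$, and every estimator $\hat z$, there is a law within nested distance $\varepsilon$ of a lattice with at most four arcs such that $\mathbb E\,\mathsf{dl}(\mathbb P,\hat z)\ge\frac14-\varepsilon$.*

*Proof.* Consider two lattices with first value $0$ and a fair coin as second value. In $\mathbb L^0$ the coin is revealed at stage 2, and in $\mathbb L^1$ at stage 1. They have three and four arcs, and $\mathsf{dl}(\mathbb L^0,\mathbb L^1)=\frac12$.

Let $\xi_1$ be uniform on $J$ points of $[0,1/J]$. Under $P^0$, let $\xi_2$ be an independent fair coin. Under $P^\theta$, let $\xi_2=\theta(\xi_1)$, where $\theta$ is a table of $J$ bits drawn uniformly at random. As $J\to\infty$, we have $\mathbb P^0\to\mathbb L^0$, and $\mathbb P^\theta\to\mathbb L^1$ in probability.

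The two samples can be coupled to agree unless a first-stage value is repeated, which has probability at most $n^2/J$. So the risk under $P^0$ and the average risk under $P^\theta$ sum to at least $\frac12-o(1)$. This remains true after discarding the tables with $\mathsf{dl}(\mathbb P^\theta,\mathbb L^1)>\varepsilon$. ∎

## 3. Selecting a forecast from observed paths

No assumption on $P$ is made in this section. We drop the argument $\xi_{1:t}$ when it is clear.

### 3.1. The defect of a forecast

Let $\bar q_t\in\mathcal N_t$ be the conditional law, under $P$, of $(\xi_{t+1},q_{t+1})$ given $\xi_{1:t}$. The *defect*

$$
B(q,P):=\sum_{t=0}^{T-1}\mathbb E\,\mathsf{dl}(q_t,\bar q_t)
$$

measures how well $q$ predicts the next observation together with its own next revision.

**Lemma 3.** *It holds that $\mathsf{dl}(\mathbb P,q_0)\le B(q,P)\le2T\,e(q,P)$.*

*Proof.* Put $e_t=\mathbb E\,\mathsf{dl}(q_t,\mathbb P_t)$, so that $e_T=0$. Coupling $\bar q_t$ and $\mathbb P_t$ through the same $\xi_{t+1}$ shows $\mathbb E\,\mathsf{dl}(\bar q_t,\mathbb P_t)\le e_{t+1}$. Therefore

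$$
e_t-e_{t+1}\le\mathbb E\,\mathsf{dl}(q_t,\bar q_t)\le e_t+e_{t+1}.
$$

Sum over $t$. ∎

### 3.2. A pathwise inequality

For $z,z'\in\mathcal N_t$, $t<T$, Kantorovich–Rubinstein duality provides a 1-Lipschitz function $\varphi_{z,z'}$ on $\Xi\times\mathcal N_{t+1}$ with

$$
\int\varphi_{z,z'}\,\mathrm d(z'-z)=\mathsf{dl}(z,z').\tag{2}
$$

The 1-Lipschitz functions vanishing at a fixed point form a compact metric space. By the measurable maximum theorem, $\varphi_{z,z'}$ can thus be chosen as a Borel function of $(z,z')$. Replacing it by $\frac12(\varphi_{z,z'}-\varphi_{z',z})$ preserves (2) and ensures $\varphi_{z',z}=-\varphi_{z,z'}$.

The *score* of a forecast $q$ against a competitor $q'$ along a path $\xi$ is

$$
\Phi(q,q';\xi):=\sum_{t=0}^{T-1}\left[\varphi_t(\xi_{t+1},q_{t+1})-\int\varphi_t\,\mathrm dq_t\right],\qquad\varphi_t:=\varphi_{q_t,q'_t}.
$$

It does not involve $P$.

**Lemma 4.** *For all forecasts $q,q'$ and every path $\xi\in\Xi^T$,*

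$$
\Phi(q,q';\xi)+\Phi(q',q;\xi)\ge\mathsf{dl}(q_0,q'_0).
$$

*Proof.* By antisymmetry and (2), the two summands with index $t$ add up to

$$
\mathsf{dl}(q_t,q'_t)+\varphi_t(\xi_{t+1},q_{t+1})-\varphi_t(\xi_{t+1},q'_{t+1})\ge\mathsf{dl}(q_t,q'_t)-\mathsf{dl}(q_{t+1},q'_{t+1}).
$$

The sum telescopes, and $q_T=q'_T$. ∎

### 3.3. The selection rule

From now on let

$$
\tau:=\sqrt{T^3/(2n)}.
$$

Numbers $\ell_j\ge0$, indexed by a countable set, are called *weights* if $\sum_j\exp(-\ell_j)\le1$. For forecasts $q^j$ with weights $\ell_j$, define

$$
\Gamma_j:=\sup_{l}\left\{\frac1n\sum_{i=1}^n\Phi(q^j,q^l;\xi^i)-\tau\sqrt{\ell_l}\right\}+\tau\sqrt{\ell_j}.
$$

The scores are bounded, and the choice $l=j$ shows $\Gamma_j\ge0$. Let $\hat\jmath$ be the first index, in a fixed enumeration, with $\Gamma_{\hat\jmath}\le\inf_j\Gamma_j+\tau/5$.

**Theorem 1** (selection among forecasts). *For every law $P$ on $\Xi^T$ and every $j$,*

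$$
\mathbb E\,\mathsf{dl}\big(\mathbb P,q_0^{\hat\jmath}\big)\le3B(q^j,P)+2\tau\big(\sqrt{\ell_j}+1\big).
$$

*Proof.* Averaging Lemma 4 over the sample gives $\mathsf{dl}(q_0^j,q_0^l)\le\Gamma_j+\Gamma_l$ for all $j$ and $l$. With Lemma 3,

$$
\mathsf{dl}\big(\mathbb P,q_0^{\hat\jmath}\big)\le B(q^j,P)+2\Gamma_j+\tau/5.\tag{3}
$$

It remains to bound $\mathbb E\,\Gamma_j$. Write $q=q^j$. Since $\varphi_t$ is 1-Lipschitz,

$$
\Phi(q,q^l;\xi)\le\sum_{t}\mathsf{dl}(q_t,\bar q_t)+\sum_t\left[\varphi_t(\xi_{t+1},q_{t+1})-\int\varphi_t\,\mathrm d\bar q_t\right].
$$

The first sum does not depend on $l$ and has mean $B(q,P)$. In the second, $\varphi_t$ is determined by $\xi_{1:t}$. Its terms are therefore martingale differences, each confined to a predictable interval of length at most $T$.

Let $Y_l$ be the sample average of the second sum. Revealing the paths one after another, we obtain from the Azuma–Hoeffding inequality for $nT$ differences that

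$$
\Pr(Y_l>s)\le\exp(-2ns^2/T^3)=\exp(-s^2/\tau^2),\qquad s\ge0.
$$

A union bound yields

$$
\Pr\Big(\sup_l\big(Y_l-\tau\sqrt{\ell_l}\big)>\tau s\Big)\le\sum_l\exp\big(-(\sqrt{\ell_l}+s)^2\big)\le\exp(-s^2).
$$

Integration gives $\mathbb E\,\Gamma_j\le B(q,P)+\tau\sqrt{\ell_j}+\tau\sqrt\pi/2$. Insert this in (3) and use $\sqrt\pi+\frac15<2$. ∎

## 4. The oracle inequality in nested distance

A lattice is not yet a forecast, because it does not say which node an observed history belongs to. Its optimal coupling with $P$ would say so, but that coupling is unknown. Lemma 2 removes this obstacle. We can borrow a forecast from *any* process of small roughness near the lattice, and we can choose it before seeing the data.

**Theorem 2** (selection among models). *Let $z_j\in\mathcal N_0$ be countably many models with weights $\ell_j$. There is a data-dependent index $\hat\jmath$ such that, for every law $P$ on $\Xi^T$, every $j$, and every $\lambda$,*

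$$
\mathbb E\Big[\mathsf{dl}(\mathbb P,z_{\hat\jmath})+\tau\sqrt{\ell_{\hat\jmath}}\Big]\le25T\lambda\,\mathsf{dl}(\mathbb P,z_j)+12T\eta_P(\lambda)+5\tau\sqrt{\ell_j}+14\tau\sqrt{\log2\lambda}.
$$

*Proof.* For each pair $(j,\lambda)$ consider

$$
e(q,R)+\lambda\,\mathsf{dl}(\mathbb R,z_j)
$$

as a function of a law $R$ and a $\lambda$-Lipschitz forecast $q$. Fix a pair $(R^{j,\lambda},q^{j,\lambda})$ within $\tau/(6T)$ of the infimum. This choice involves neither $P$ nor the data.

As $R=P$ is admissible, the infimum is at most $\eta_P(\lambda)+\lambda\,\mathsf{dl}(\mathbb P,z_j)$. Lemma 2 and the triangle inequality then give

$$
e(q^{j,\lambda},P)\le\eta_P(\lambda)+2\lambda\,\mathsf{dl}(\mathbb P,z_j)+\frac{\tau}{6T}.\tag{4}
$$

Apply Theorem 1 to the forecasts $q^{j,\lambda}$ with weights $\ell_j+\log(\lambda(\lambda+1))$. Let $\hat z\in\mathcal N_0$ be the initial component of the selected forecast. Use Lemma 3, (4), and the bound $3+2\sqrt{\log(\lambda(\lambda+1))}\le7\sqrt{\log2\lambda}$ to obtain

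$$
\mathbb E\,\mathsf{dl}(\mathbb P,\hat z)\le12T\lambda\,\mathsf{dl}(\mathbb P,z_j)+6T\eta_P(\lambda)+2\tau\sqrt{\ell_j}+7\tau\sqrt{\log2\lambda}.\tag{5}
$$

Finally, let $\hat\jmath$ be the first minimizer of $\mathsf{dl}(\hat z,z_j)+\tau\sqrt{\ell_j}$. It exists because only finitely many weights lie below any given bound. For every $j$,

$$
\mathsf{dl}(\mathbb P,z_{\hat\jmath})+\tau\sqrt{\ell_{\hat\jmath}}\le2\,\mathsf{dl}(\mathbb P,\hat z)+\mathsf{dl}(\mathbb P,z_j)+\tau\sqrt{\ell_j}.
$$

Together with (5) this proves the claim. ∎

We now come to the main theorem. Its left-hand side controls both the error and the size of the estimate.

**Theorem 3** (oracle inequality for lattices). *There are an absolute constant $C$ and a lattice-valued estimator $\hat{\mathbb L}$, whose construction depends only on $n$, $m$, and $T$, such that for every law $P$ on $\Xi^T$, every lattice $\mathbb L$, and every $\lambda$,*

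$$
\mathbb E\left[\mathsf{dl}(\mathbb P,\hat{\mathbb L})+\sqrt{\frac{T^3|\hat{\mathbb L}|}{n}}\right]\le25T\lambda\,\mathsf{dl}(\mathbb P,\mathbb L)+12T\eta_P(\lambda)+C\sqrt{\frac{mT^3|\mathbb L|\log(2n\lambda|\mathbb L|)}{n}}.\tag{6}
$$

*If $P$ is $\Lambda$-regular, the roughness term vanishes for $\lambda=\Lambda$.*

*Proof.* For positive integers $A$ and $D$, list all lattices with $A$ arcs whose values lie in $\{0,1/D,\dots,1\}^m$ and whose probabilities are multiples of $1/(DA)$. Such a lattice has at most $A+1$ nodes. It is described by the tail, head, value, and probability of each arc, so the list has at most

$$
\big[(A+1)^2(D+1)^m(DA+1)\big]^A\le(2DA)^{(m+3)A}
$$

entries. Assign to each entry the number $\ell=(m+5)A\log(2DA)$. Since $\sum_{A,D}(2DA)^{-2}<1$, these are weights on the union of all lists. They satisfy $\tau\sqrt\ell\ge\sqrt{T^3A/n}$. Let $\hat{\mathbb L}$ be the entry selected by Theorem 2.

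Now let $\mathbb L$ be any lattice, and put $A=|\mathbb L|\ge T$ and $D=n\lambda A^2$. Round its values to the grid. At each node, round the partial sums of the outgoing probabilities down to multiples of $1/(DA)$. The result $\mathbb L'$ is on the list.

Values move by at most $1/D$, and at each node a mass of at most $1/D$ is reassigned. Each stage therefore adds at most $(T+1)/D$ to the largest distance between corresponding futures, and $\mathsf{dl}(\mathbb L,\mathbb L')\le2T^2/D$. In Theorem 2 the rounding costs at most $50\lambda T^3/D\le50T/n$. The weight of $\mathbb L'$ is at most $18mA\log(2n\lambda A)$. This gives (6). ∎

**Corollary 1.**

(i) *For every law on $\Xi^T$, $\mathbb E\,\mathsf{dl}(\mathbb P,\hat{\mathbb L})\to0$ as $n\to\infty$.*

(ii) *Suppose that $P$ is $\Lambda$-regular and within distance $\varepsilon/(50T\Lambda)$ of a lattice with $A$ arcs. Then $\mathbb E\,\mathsf{dl}(\mathbb P,\hat{\mathbb L})\le\varepsilon$ whenever*

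$$
\frac{n}{\log(2n\Lambda A)}\ge\frac{4C^2mT^3A}{\varepsilon^2}.
$$

*Proof.* For (i), use Lemma 1(i) to choose first $\lambda$ and then $\mathbb L$, and let $n\to\infty$ in (6). For (ii), take $\lambda=\Lambda$. ∎

*Remark 1* (choice of the bandwidth). Theorem 2 also applies to models fitted on one half of the sample and compared on the other. These may be the kernel estimates of [17] for several bandwidths, with values projected onto $\Xi$, the estimators of [3], or parametric fits. For $J$ candidates and a $\Lambda$-regular law, the risk is at most $25T\Lambda$ times the best risk, plus $O(\tau\sqrt{\log(2J\Lambda)})$. Adding $\log2$ to all weights merges these candidates with the lattices. One estimator then satisfies a bound of the form (6) and also retains the rates of [3].

*Remark 2* (new histories). To implement decisions one needs the futures along a new path. Inequality (4) is deterministic and holds in particular for the selected index. If $P$ is $\Lambda$-regular, the forecast $q^{\hat\jmath,\Lambda}$ therefore has error at most $2\Lambda\,\mathsf{dl}(\mathbb P,\hat{\mathbb L})+\tau/(6T)$.

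## 5. Rates of convergence

### 5.1. Processes with few distinct futures

**Definition 3.** Let $k>0$ and $\kappa\ge1$. The class $\mathcal P(k,\kappa,\Lambda)$ consists of the $\Lambda$-regular laws such that, for all $t<T$ and $0<r\le1$, the set $\{\mathbb P_t(u):u\in S_t\}$ contains an $r$-net of at most $\kappa r^{-k}$ points.

The histories may fill all of $\Xi^t$. No density is required, and the process need not be Markovian of any fixed order.

*Example 1* (unknown recursive state). Let $s_0$ be fixed, let $s_t=F_t(s_{t-1},\xi_t)\in[0,1]^k$, and let $\xi_{t+1}$ have conditional law $H_t(s_t)$. This is the form of bounded models of ARMA or GARCH type. Suppose that the unknown maps satisfy

$$
\|F_t(s,x)-F_t(s',x')\|\le a\|s-s'\|+b\|x-x'\|,\qquad\mathsf d\big(H_t(s),H_t(s')\big)\le c\|s-s'\|
$$

in the maximum norms, with $a,b,c>0$. The future is a function $Z_t(s_t)$ of the state. An optimal coupling of the next observations gives

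$$
\operatorname{Lip}Z_t\le c+(a+bc)\operatorname{Lip}Z_{t+1}.
$$

So the law belongs to $\mathcal P(k,\kappa,\Lambda)$ for some $\kappa$ and $\Lambda$. If $a+bc\le1$, then $\operatorname{Lip}Z_t\le cT$ and $s_t$ is $b$-Lipschitz in the history. One may then take $\Lambda=\lceil bcT\rceil$ and $\kappa=(1+cT)^k$, which are polynomial in $T$.

**Theorem 4** (minimax rate). *Let $n\ge2$ and $r_n:=(\log n/n)^{1/(k+m+2)}$. There are constants $C_1,c_1>0$, depending only on $k$ and $m$, such that the following hold.*

(i) *For every $T$, the estimator of Theorem 3, which uses none of $k,\kappa,\Lambda$, satisfies*

$$
\sup_{P\in\mathcal P(k,\kappa,\Lambda)}\mathbb E\,\mathsf{dl}(\mathbb P,\hat{\mathbb L})\le C_1T^2\Lambda^{1+m/2}\sqrt{\kappa\log(2T\kappa\Lambda)}\;r_n.
$$

(ii) *If $T\ge\lceil k/m\rceil+3$, every estimator $\hat z$ satisfies*

$$
\sup_{P\in\mathcal P(k,1,1)}\mathbb E\,\mathsf{dl}(\mathbb P,\hat z)\ge c_1r_n.
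$$

*Proof of* (i). Let $r=r_n\le1$. As nodes at stage $t<T$ take an $r$-net of futures $\mathbb P_t(u_v)$ with $u_v\in S_t$. Take a single node at stage $T$. Partition $\Xi$ into at most $(2\Lambda/r)^m$ cubes of diameter at most $r/\Lambda$.

For each node $v$ and each cube $Q$ with $P(Q|u_v)>0$, choose $x_Q\in Q$ with $(u_v,x_Q)\in S_{t+1}$. This is possible by Lemma 1(iii). Draw an arc with value $x_Q$ and probability $P(Q|u_v)$ from $v$ to a net point within distance $r$ of $\mathbb P_{t+1}(u_v,x_Q)$.

Let $\Delta_t=\max_v\mathsf{dl}(\mathbb P_t(u_v),\mathbb L(v))$, with $\Delta_T=0$. Sending every $x\in Q$ to the arc of $Q$ shows

$$
\Delta_t\le r/\Lambda+r+r+\Delta_{t+1}.
$$

After deleting unreachable nodes we thus have a lattice with

$$
\mathsf{dl}(\mathbb P,\mathbb L)\le3Tr,\qquad|\mathbb L|\le T\kappa(2\Lambda)^mr^{-(k+m)}.
$$

Insert it in (6) with $\lambda=\Lambda$. The assertion follows because $r^{-(k+m)}\log n/n=r^2$, and $\log(2n\Lambda|\mathbb L|)$ is at most a constant times $\log n\cdot\log(2T\kappa\Lambda)$. ∎

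*Proof of* (ii). We construct processes in which each of about $M^{k+m}$ arcs leads to one of about $M^k$ nodes, and the estimator has to find out which.

*The family.* Put $p=\lceil k/m\rceil$, let $M$ be a large integer, and set $h=1/M$ and $K=\lfloor M^k\rfloor$. Let $G=\{h,2h,\dots,1\}^m$, and let $G_0\subset G$ have $\lfloor M^{k/p}\rfloor$ points. The index set $I=G_0^p\times G$ has at least $2^{-p}M^{k+m}$ elements.

By Hoeffding's inequality, a Hamming ball of radius $|G|/4$ contains at most a fraction $\exp(-|G|/8)$ of all sign functions on $G$. For large $M$, a greedy choice therefore yields functions $g_1,\dots,g_K:G\to\{-1,1\}$, any two of which differ on at least a quarter of $G$.

For $\theta\in\{1,\dots,K\}^I$ define $P^\theta$ as follows. The history $\xi_{1:p+2}$ is uniform on $I\times G$. The value $\xi_{p+3}$ is $(1,\dots,1)$ with conditional probability $\frac12+b_\theta(\xi_{1:p+2})$ and is $0$ otherwise, where

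$$
b_\theta(i,x):=\tfrac h4\,g_{\theta_i}(x),\qquad i\in I,\ x\in G.
$$

All later values are $0$.

*Membership in the class.* Distinct grid histories are at least $h$ apart. Hence $b_\theta$ extends to a 1-Lipschitz function on $\Xi^{p+2}$ with $|b_\theta|\le h/4$. The first $p+2$ stages are independent. Coupling the remaining ones among them identically gives, for $t\le p+2$,

$$
\mathsf{dl}\big(\mathbb P^\theta_t(u),\mathbb P^\theta_t(u')\big)\le\sup_w|b_\theta(u,w)-b_\theta(u',w)|\le\min\{\|u-u'\|,h/2\}.
$$

Later futures are constant. Thus $P^\theta$ is 1-regular, and one point is an $r$-net for $r\ge h$.

For $r<h$ we count the distinct futures on the support. There are at most $|G_0|^p$ of them for $t\le p$, at most $K$ for $t=p+1$, and at most two afterwards. For large $M$, each count is at most $M^k\le r^{-k}$. So $P^\theta\in\mathcal P(k,1,1)$.

*Separation.* Let $\rho(\theta,\theta')$ be the fraction of indices at which $\theta$ and $\theta'$ differ. Apply Lemma 2 with $P=P^\theta$, $R=P^{\theta'}$, and $q$ the futures of $P^{\theta'}$. The error at stage $p+2$ gives

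$$
\mathsf{dl}(\mathbb P^\theta,\mathbb P^{\theta'})\ge\mathbb E|b_\theta-b_{\theta'}|\ge\tfrac h8\,\rho(\theta,\theta').\tag{7}
$$

*Information.* Draw $\theta$ uniformly. The relative entropy of $P^\theta$ with respect to the law with $b=0$ is at most $h^2/4$. So the mutual information between $\theta$ and the data is at most $nh^2/4$. The coordinates $\theta_i$ are independent, and hence their individual mutual informations with the data sum to at most $nh^2/4$. Fano's inequality, applied to each coordinate, shows that every estimator $\hat\theta$ satisfies

$$
\mathbb E\,\rho(\hat\theta,\theta)\ge1-\frac{nh^2/(4|I|)+\log2}{\log K}\ge\frac12,
$$

provided that $K\ge16$ and $n\le M^2|I|\log K$.

Take $M=\lceil C_0/r_n\rceil$. Then $\log M\ge\log n/(2(k+m+2))$, and all requirements on $M$ hold once $C_0=C_0(k,m)$ is large enough. Given $\hat z$, let $\mathbb P^{\hat\theta}$ be a nearest member of the family. By (7),

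$$
\mathbb E\,\mathsf{dl}(\mathbb P^\theta,\hat z)\ge\tfrac12\,\mathbb E\,\mathsf{dl}(\mathbb P^\theta,\mathbb P^{\hat\theta})\ge h/32\ge c_1r_n.\qquad∎
$$

Part (i) was deduced from (6). Part (ii) therefore shows that the logarithm in (6) cannot be dropped.

*Remark 3* (smoothing does not attain this rate). The uniform law on $\Xi^T$ belongs to every class above. For this law, convolution with a fixed, centered, compactly supported kernel has expected error at least a constant times $n^{-2/(mT)}$, for every deterministic bandwidth $h$. This holds already in Wasserstein distance. Indeed, every measure on $n$ points is at distance at least $cn^{-1/(mT)}$ from the uniform law, and smoothing changes this by $O(h)$. On the other hand, smoothing raises the mean of the 1-Lipschitz function $\sqrt{1+x^2}$ of one coordinate by at least $c'\min\{h^2,1\}$. The first bound covers $h\le c''n^{-1/(mT)}$, and the second covers all larger $h$.

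### 5.2. A process with discontinuous futures

The roughness term allows us to treat a bounded version of the non-Markovian example in [17].

*Example 2* (running maximum). Let $\xi_t$ be the running maximum of a random walk started at $0$, whose increments have a density on $[-1/T,1/T]$ bounded by $\beta$. Call the time since the last strict increase of $\xi$, or since time $0$, the *age*. The walk starts afresh at each record, so the conditional law of the next jump of $\xi$ depends only on the age. The future is therefore a function $Z_t(y,\alpha)$ of the level $y$ and the age $\alpha$. We define it for all $y\in[0,1]$ by capping the values at $1$. It is $T$-Lipschitz in $y$.

Round each jump down to a multiple of $r\le1$, and keep the level and the true age in the node. This gives a lattice with at most $6T^2r^{-2}$ arcs and error at most $T^2r$.

To bound the roughness, fix $\delta\le1$ and declare each stage $s\le t$ a record, independently, with probability $\min\{1,(\xi_s-\xi_{s-1})^+/\delta\}$. Let $q_t$ be the mixture of $Z_t(\xi_t,\alpha)$ over the resulting age. This forecast has Lipschitz constant at most $3T/\delta$. It is exact unless some jump falls in $(0,\delta)$, which has probability at most $T\beta\delta$. Hence $\eta_P(\lceil3T/\delta\rceil)\le T^2\beta\delta$.

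With $\delta=(\log n/n)^{1/6}$ and $r=\delta^2$, Theorem 3 gives an expected error of order $(\log n/n)^{1/6}$. The constant is polynomial in $T$ and $\beta$. We do not claim that this exponent is optimal.

## 6. Constructing lattices in polynomial time

Theorem 3 makes no claim about computation, and there is a reason to expect that an efficient method needs a further assumption.

*Remark 4.* With $G$ and $h$ as in the proof of Theorem 4, let $\xi_1,\dots,\xi_{T-1}$ be independent and uniform on $G$. Let $\xi_T$ be a coin with bias $\frac h4\prod_{t<T}\sigma_t(\xi_t)$, for unknown sign functions $\sigma_t$. This law has at most two futures per stage on its support. By Lemma 2 it is at distance at least $h/4$ from the unbiased law. Distinguishing the two is a planted noisy parity problem, which is believed to be hard with substantially fewer than $|G|^{(T-1)/2}$ observations (cf. [9], and [13] for the analogous obstacle to learning automata). This is evidence only, not a lower bound.

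In this example the state stays invisible until the last stage. The next definition excludes such behavior.

**Definition 4.** A regular law is $\Omega$-*observable* if, for all $t<T$ and $u,u'\in S_t$,

$$
\mathsf{dl}\big(\mathbb P_t(u),\mathbb P_t(u')\big)\le\Omega\,\mathsf d\big(P(\cdot|u),P(\cdot|u')\big).
$$

The process in Example 1 is observable whenever $\mathsf d(H_t(s),H_t(s'))\ge c'\|s-s'\|$ with $c'>0$. This is the case, for instance, if the state is the conditional mean of the next observation.

For observable laws, histories can be merged according to their next-step distributions. State merging is a classical method for probabilistic automata [19]. Algorithm 1 uses clustering in Wasserstein distance and does not require distinct states to be separated.

---

**Algorithm 1.** Generation of a lattice by clustering next-step distributions.

**Parameters.** Integers $M$ and $K$. Partition $\Xi$ into $M^m$ equal cubes, and let $[x]$ be the center of the cube containing $x$. Split the data into $T$ batches of $N=\lfloor n/T\rfloor$ paths. Every path starts at the root $v_0$.

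For $t=1,\dots,T$:

- **Arcs.** For each $v\in V_{t-1}$ and each center $y$, create an arc $(v,y)$ with value $y$. A path $\xi$ uses the arc $a_t=(v_{t-1},[\xi_t])$, and its node $v_t$ is the head of this arc. If $t=T$, all arcs lead to one terminal node and the next two steps are omitted.
- **Next-step distributions.** Let $\hat w_a$ be the fraction of batch $t$ that uses the arc $a$. Let $\hat\mu_a$ be the empirical law of $\xi_{t+1}$ among these paths, or $\delta_0$ if there are none.
- **Nodes.** Choose a set $V_t$ of at most $K$ of the measures $\hat\mu_a$ that minimizes $\sum_a\hat w_a\min_{v\in V_t}\mathsf d(\hat\mu_a,v)$ up to a factor of 6. The head of $a$ is an element of $V_t$ nearest to $\hat\mu_a$.

**Probabilities.** At each node, use the relative frequencies of the outgoing arcs in batch $T$. At unvisited nodes use any probabilities.

---

The node step is a metric $K$-median problem, for which the factor 6 is attainable in polynomial time [12].

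Put $m'=2$ if $m=1$ and $m'=m$ if $m\ge3$. If $m=2$, fix any $m'>2$. By [10, Theorem 1], the empirical measure of $j$ independent draws from any law on $\Xi$ has expected Wasserstein error at most a constant times $j^{-1/m'}$.

**Theorem 5.** *Let $P\in\mathcal P(k,\kappa,\Lambda)$ be $\Omega$-observable, and let $n\ge2T$. Run Algorithm 1 with $M=\lfloor(N/2)^{1/(k+m+m')}\rfloor$ and $K=\lceil M^k\rceil$. Its running time is polynomial in the size of the data, and its output $\tilde{\mathbb L}$ satisfies*

$$
\mathbb E\,\mathsf{dl}(\mathbb P,\tilde{\mathbb L})\le C_2\,n^{-1/(k+m+m')}.
$$

*The constant $C_2$ depends only on $m,m',k,\kappa,\Lambda,\Omega$, and $T$. It may be exponential in $T$.*

For $m=1$ this is the exponent of Theorem 4.

*Proof.* Each stage has at most $A:=KM^m\le NM^{-m'}$ arcs. The distances between the $\hat\mu_a$ are values of finite transportation problems. This gives the running time.

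Let $\xi$ be a new path, independent of the data, with arcs $a_t$ and nodes $v_t$. Expectations refer to both $\xi$ and the data, and $C$ denotes constants with the same dependence as $C_2$. Let $w_a$ be the probability, given the data, that $\xi$ uses $a$. The map $\xi\mapsto a_t$ depends only on the batches before $t$. For the frequencies in batch $t$, and likewise for those in batch $T$, we therefore have

$$
\mathbb E\sum_{a\text{ at stage }t}|\hat w_a-w_a|\le\sqrt{A/N}\le1/M.\tag{8}
$$

*Step 1: histories at the same node have similar futures.* For $1\le t<T$ and $v\in V_t$, let $u_v\in S_t$ minimize $\mathsf d(P(\cdot|u),v)$. At the root, let $u_v$ be the empty history. We show by induction that

$$
\Delta_t:=\mathbb E\,\mathsf{dl}\big(\mathbb P_t(\xi_{1:t}),\mathbb P_t(u_{v_t})\big)\le C/M,\qquad t<T.\tag{9}
$$

Clearly $\Delta_0=0$. For an arc $a=(v,y)$ at stage $t$, let $u_a\in S_t$ be nearest to $(u_v,y)$, and put $\nu_a=P(\cdot|u_a)$.

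Given the data and $\xi_{1:t-1}$, write $v=v_{t-1}$ and couple $\xi_t$ with $x'\sim P(\cdot|u_v)$ through an optimal coupling of the two futures. Since $(u_v,x')\in S_t$,

$$
\|u_{a_t}-(u_v,x')\|\le2\big(\|\xi_t-x'\|+1/M\big).
$$

The distance of two next-step distributions is at most the distance of the corresponding futures. Regularity thus gives

$$
\mathbb E\,\mathsf d\big(P(\cdot|\xi_{1:t}),\nu_{a_t}\big)\le2\Lambda(\Delta_{t-1}+1/M)\le C/M.\tag{10}
$$

Let $\mu_a$ be the law of $\xi_{t+1}$ given $a_t=a$ and the earlier batches. By convexity and (10), $\mathbb E\,\mathsf d(\mu_{a_t},\nu_{a_t})\le C/M$.

Given the earlier batches, the number $N_a$ of paths in batch $t$ that use $a$ is binomial. Hence $\sum_aw_a\mathbb E(1+N_a)^{-1}\le A/N$. Given also $N_a$, the next values of these paths are independent draws from $\mu_a$. Jensen's inequality yields

$$
\mathbb E\,\mathsf d(\hat\mu_{a_t},\mu_{a_t})\le C(A/N)^{1/m'}\le C/M,
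$$

and consequently

$$
\mathbb E\,\mathsf d(\hat\mu_{a_t},\nu_{a_t})\le C/M.\tag{11}
$$

By Definition 3, there are at most $K$ measures such that each $\nu_a$ is within distance $\kappa^{1/k}/M$ of one of them. By (8) and (11), their expected cost as centers in the node step is at most $C/M$. Replacing each center by the nearest $\hat\mu_a$ at most doubles the cost, and the algorithm loses a further factor of 6. Using (8) once more, we find $\mathbb E\,\mathsf d(\hat\mu_{a_t},v_t)\le C/M$.

With (10) and (11) this gives $\mathbb E\,\mathsf d(P(\cdot|\xi_{1:t}),v_t)\le C/M$. The choice of $u_v$ ensures

$$
\mathsf d\big(P(\cdot|\xi_{1:t}),P(\cdot|u_{v_t})\big)\le2\,\mathsf d\big(P(\cdot|\xi_{1:t}),v_t\big).
$$

Observability now proves (9).

*Step 2: the lattice reproduces these futures.* Put $f_t=\mathbb E\,\mathsf{dl}(\mathbb P_t(\xi_{1:t}),\tilde{\mathbb L}(v_t))$, so that $f_T=0$. Given the data and $v_t=v$, let $Z_v$ be the law of $(\xi_{t+1},\mathbb P_{t+1})$, and let $Z'_v$ be the law of $([\xi_{t+1}],\tilde{\mathbb L}(v_{t+1}))$.

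The measure $Z_v$ is the average of the futures $\mathbb P_t$ over the event $v_t=v$. Convexity, and the coupling through the same path, give

$$
\mathbb E\,\mathsf{dl}(\mathbb P_t,Z_{v_t})\le2\Delta_t,\qquad\mathbb E\,\mathsf{dl}(Z_{v_t},Z'_{v_t})\le1/M+f_{t+1}.
$$

The measures $Z'_v$ and $\tilde{\mathbb L}(v)$ differ only in the arc probabilities, which are the true $p_a$ in the first and the estimated $\hat p_a$ in the second. Let $w_v$ be the probability of the node $v$, and let $\hat w$ refer to batch $T$. Then

$$
\sum_vw_v\sum_{a\text{ leaves }v}|p_a-\hat p_a|\le\sum_a|w_a-\hat w_a|+\sum_v|w_v-\hat w_v|\le2\sum_a|w_a-\hat w_a|.
$$

By (8), $\mathbb E\,\mathsf{dl}(Z'_{v_t},\tilde{\mathbb L}(v_t))\le T/M$. Altogether $f_t\le f_{t+1}+C/M$, and so $f_0\le C/M$. The choice of $M$ completes the proof. ∎

The proof bounds every $f_t$. The algorithm therefore also assigns a new history to a node whose future is accurate on average.

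## 7. Summary

For processes in the unit cube with Lipschitz futures, the error of estimation in nested distance is bounded by the best trade-off between accuracy and size among all lattices. The constants are polynomial in the horizon and the Lipschitz constant. When the futures have covering dimension $k$, this yields the rate $(\log n/n)^{1/(k+m+2)}$, which is optimal for $T\ge\lceil k/m\rceil+3$. For observable processes, an exponent free of the horizon is attained in polynomial time. Unbounded state spaces and distances of higher order are not covered here.

## Appendix A. Proofs

*Proof of Lemma 1.* (i) On a compact metric space, finitely supported measures with atoms in a given dense set are dense in Wasserstein distance. Backward induction shows that finite trees are dense in $\mathcal N_0$.

For the second claim, fix $t$ and $\varepsilon>0$. As $\mathcal N_t$ is compact, there are a Borel partition $E_1,\dots,E_J$ of $\Xi^t$ and points $z_j\in\mathcal N_t$ with $\mathsf{dl}(\mathbb P_t,z_j)\le\varepsilon$ on $E_j$. Choose compact sets $K_j\subset E_j$ of total probability at least $1-\varepsilon$. They are disjoint, so there is a Lipschitz partition of unity $(\chi_j)$ with $\chi_j=1$ on $K_j$. The mixture $q_t=\sum_j\chi_jz_j$ is Lipschitz and has mean error at most $(T+1)\varepsilon$.

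(ii) Let $\Lambda_t$ be the Lipschitz constant of $\mathbb P_t$, with $\Lambda_T=0$. An optimal coupling of $P(\cdot|u)$ and $P(\cdot|u')$ in (1) gives

$$
\Lambda_t\le\Lambda_{t+1}+(1+\Lambda_{t+1})\gamma_t.
$$

Hence $1+\Lambda_t\le(1+\gamma_t)(1+\Lambda_{t+1})$, and the claim follows.

(iii) The set $\{(u,x,\mathbb P_{t+1}(u,x)):(u,x)\in S_{t+1}\}$ is closed. By (1), it has full measure under $\delta_u\otimes\mathbb P_t(u)$ for almost every $u$, and hence for a dense subset of $S_t$. This measure depends continuously on $u$. The portmanteau theorem extends the statement to all of $S_t$. ∎
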